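# Characterizing XPath Queries with Examples: A Trichotomy for All Sets of Axes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of positive and negative examples *characterizes* a query within a class if every query of the class that agrees with the examples is equivalent to it. Staworko and Wieczorek showed that twig queries, which use the child and descendant axes, have finite characterizing sets but may need exponentially many examples.

We settle the question for every subset of twelve axes: the ten navigational axes of XPath other than self, together with next-sibling and previous-sibling. Our queries are satisfiable XPath filters with wildcards and without union, negation or data comparisons. They are evaluated at a node of a finite ordered tree over an infinite alphabet. Exactly fifteen sets of axes are maximal for finite characterizability, and exactly four are maximal for characterizability by polynomially many examples of polynomial size. In every remaining characterizable fragment, some queries of size $O(n^3)$ need $2^n$ examples. We obtain the corresponding trichotomy for connected unary conjunctive queries over trees, with cycles allowed, for all signatures studied by Gottlob, Koch and Schulz.

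**Keywords and phrases** Query characterization, Query examples, XPath axes, Conjunctive queries over trees

## 1 Introduction

A user who cannot read a query can still look at a document and say whether a node should be selected. It is therefore useful to know when finitely many such judgments determine the query. A set of examples that does so serves as an explanation of the query and as a complete test for it. Its existence is also necessary for learning the query from membership questions [1, 7].

For XML, this problem was posed by Staworko and Wieczorek [11]. They proved that twig queries are characterizable, that they may need exponentially many examples, and that polynomially many suffice within the subclass of anchored twigs. They also proved that unions of twigs are not characterizable. Twig queries only move down in a document, whereas XPath also moves up and sideways. In this paper, we determine exactly which kinds of navigation can be pinned down by examples, and which can be pinned down by few.

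The boundary passes close to twig queries. Adding descendant-or-self, parent or ancestor to them destroys characterizability, with no union present. Adding next-sibling, following-sibling and following, all together, preserves it. The boundary is also asymmetric. The axes following and preceding can be used jointly with parent and ancestor, but not with child, descendant or ancestor-or-self.

Two obstructions explain all the negative cases. A fragment fails to be characterizable when one of its queries states that some walk can loop, so that finitely many examples cannot distinguish it from a long repetition of the walk. A characterizable fragment needs exponentially many examples when one of its queries is contained in the union of two others without being contained in either.

The main contributions of the paper are:

- We classify the 4096 fragments of union-free, negation-free navigational XPath given by sets of twelve axes. Each is succinctly characterizable, characterizable but in need of exponentially many examples, or not characterizable (Theorem 3.2). Queries are satisfiable filters evaluated at a context node, and the alphabet is infinite.
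- We classify in the same way the connected unary conjunctive queries over any set of the seven tree relations of [8] (Theorem 3.3). For instance, all such queries over descendant and descendant-or-self are characterizable, including the cyclic ones.
- We prove characterizability for two-way fragments in which one document satisfies infinitely many inequivalent queries, so that the argument of [11] cannot start from an arbitrary positive example (Section 5.2).

**Related work.** Ten Cate and Dalmau [3] showed that a conjunctive query over arbitrary relational structures is characterizable exactly when it is equivalent to a c-acyclic one, and that polynomially many examples then suffice. Their examples may interpret the relations freely. When the examples are trees, both directions fail: acyclic queries can be non-characterizable, and cyclic ones can be characterizable.

Fortin et al. [6] study future-directed temporal queries over sequences of sets of labels, and their combinations with description logics. They show that $\Diamond(A\wedge B)$ is not characterizable when $\Diamond$ is reflexive. Our Lemma 4.2 transfers that argument to orders definable in trees. They also prove that branching $\Diamond$-queries, and conjunctions of temporal path queries under a role, lack polynomial characterizations. These are precursors of some cases of Section 6. Further results concern fragments of LTL [4] and of modal logic [2, 5]. To our knowledge, the interaction of vertical, sibling and document-order axes in both directions has not been classified before.

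Gottlob, Koch and Schulz [8] classified conjunctive queries over trees by the complexity of evaluation. We borrow their idea of moving each variable to its least possible position. From [11] we take the finite-theory criterion and the construction of minimal generalizations. Proposition 6.2 adapts the lower bound of [11], which rests on the implicit disjunctions of Miklau and Suciu [9]. The rules for eliminating parent steps are standard [10].

**Organization.** Section 2 gives basic notions and Section 3 states the results. Sections 4 and 5 locate the boundary of characterizability for XPath, and Sections 6 and 7 that of succinct characterizability. Section 8 treats conjunctive queries. Section 9 lists open problems.

## 2 Basic notions

**Trees.** We fix an infinite set $\Sigma$ of labels. A *tree* is finite, rooted and ordered, and each node has one label. Its size $|t|$ is its number of nodes. A *pointed tree* $(t,v)$ has a distinguished *context node* $v$. We write trees as terms and underline the context node. Different letters denote different labels, and $o$ is a label with no special role. Ancestors and descendants are always proper.

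Let $\mathit{open}(v)$ and $\mathit{close}(v)$ be the positions of the two tags of $v$ in the serialization of the tree. A node $w$ *follows* $v$, and $v$ *precedes* $w$, if $\mathit{close}(v)<\mathit{open}(w)$.

**Axes.** The twelve axes are the following relations and their converses.

| Relation | Axis | Converse |
|---|---|---|
| child | $↓$ | $↑$ |
| descendant | $↓^+$ | $↑^+$ |
| descendant-or-self | $↓^*$ | $↑^*$ |
| next sibling | $→$ | $←$ |
| following sibling | $→^+$ | $←^+$ |
| following | $\mathsf F$ | $\mathsf P$ |

The axes in the first three rows are *vertical*, and the others are *horizontal*. For conjunctive queries we also use $→^*$, the reflexive closure of $→^+$. Exchanging left and right turns every statement below into a valid *mirror* statement.

**Queries.** For a set $A$ of axes, $\mathit{XP}(A)$ consists of the satisfiable formulas of the grammar

$$\varphi ::= \star \mid a \mid \varphi\wedge\varphi \mid R[\varphi] \qquad (a\in\Sigma,\ R\in A).$$

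The wildcard $\star$ holds everywhere, $a$ holds at nodes labeled $a$, and $R[\varphi]$ holds at $v$ if $\varphi$ holds at some $w$ with $v\,R\,w$. As in XPath, $R_1[\varphi_1]/R_2[\varphi_2]/\cdots$ abbreviates $R_1[\varphi_1\wedge R_2[\varphi_2\wedge\cdots]]$. We omit $[\star]$, and we write $\alpha^k$ for $k$ repetitions of a path $\alpha$.

The class $\mathit{XP}(↓,↓^+)$ is that of twig queries. Such a query sees only the subtree of the context node, so we recover the setting of [11], except that the root label is not fixed.

For $\sigma\subseteq\{↓,↓^+,↓^*,→,→^+,→^*,\mathsf F\}$, the class $\mathit{CQ}(\sigma)$ consists of the satisfiable connected conjunctive queries with one free variable, built from label atoms and relations in $\sigma$. It contains $\mathit{XP}(A)$, where $A$ consists of $\sigma$ and the converses of its members.

**Patterns and embeddings.** We view a formula as a tree-shaped *pattern* whose edges carry axes and whose nodes carry a label or $\star$. An *embedding* maps pattern nodes, or variables, to tree nodes, respecting labels and axes. A query holds at $v$ if some embedding sends its root, or free variable, to $v$. We then call $(t,v)$ a *model*. The *size* of a query is its number of pattern nodes or variables, and the *depth* of a formula is the height of its pattern. We write $\Sigma_q$ for the set of labels in $q$. Containment $q\subseteq p$ and equivalence $q\equiv p$ refer to sets of models.

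## 3 Characterizing queries with examples

An *example* is a pointed tree marked positive or negative. A query is *consistent* with a set of examples if it holds in the positive ones and fails in the negative ones.

▶ **Definition 3.1** ([11]). A set $S$ of examples *characterizes* $q$ in a class $\mathcal Q$ if the queries of $\mathcal Q$ consistent with $S$ are exactly those equivalent to $q$. The class is *characterizable* if each of its queries has a finite characterizing set. It is *succinctly characterizable* if the total size of these sets can be bounded by a polynomial in the size of the query.

A class *needs exponentially many examples* if, for every $n\ge4$, it has a query of size $O(n^3)$ with no characterizing set of fewer than $2^n$ examples. Upper bounds pass to subclasses and lower bounds pass to superclasses.

Put $\mathit{Down}=\{↓,↓^+\}$, $\mathit{Up}=\{↑,↑^+\}$ and $\mathit{Loc}=\{↓,↑\}$.

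▶ **Theorem 3.2.** *Let $A$ be a subset of the twelve axes.*

1. *$\mathit{XP}(A)$ is characterizable iff $A$ is contained in one of the following fifteen sets:*
   - **(a)** $V\cup\{→,→^+,\mathsf F\}$ *or* $V\cup\{←,←^+,\mathsf P\}$, *where* $V\in\{\mathit{Down},\mathit{Up}\}$;
   - **(b)** $V\cup\{→,←\}$ *or* $V\cup\{→^+,←^+\}$, *where* $V\in\{\mathit{Down},\mathit{Up},\mathit{Loc}\}$, *or* $\mathit{Loc}\cup\{→,→^+\}$ *or* $\mathit{Loc}\cup\{←,←^+\}$;
   - **(c)** $\{↓^+,↑^+,↓^*,↑^*,\mathsf F\}$ *or* $\{↓^+,↑^+,↓^*,↑^*,\mathsf P\}$;
   - **(d)** $\{↑,↑^+,\mathsf F,\mathsf P\}$.
2. *$\mathit{XP}(A)$ is succinctly characterizable iff $A$ is contained in one of $\{↓,↑\}$, $\{↓^+\}$, $\{↓^*\}$ and $\{↑,→,←\}$. Every other characterizable fragment needs exponentially many examples.*

▶ **Theorem 3.3.** *The class $\mathit{CQ}(\sigma)$ of satisfiable connected unary conjunctive queries is characterizable iff $\sigma$ is contained in one of*

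$$\{↓,→\},\quad\{↓,→^+\},\quad\{→^+,→^*\},\quad\{↓^+,↓^*\},\quad\{\mathsf F\}.$$

*It is succinctly characterizable iff $\sigma\subseteq\{↓\}$ or $\sigma\subseteq\{→\}$. In the other characterizable cases it needs exponentially many examples.*

## 4 Non-characterizable fragments

All our proofs of non-characterizability use one criterion.

▶ **Lemma 4.1.** *Let $q,p_1,p_2,\ldots\in\mathcal Q$ satisfy, for every $k$:*

- (L1) $q\subseteq p_k$;
- (L2) *some pointed tree satisfies $p_k$ and fails $q$;*
- (L3) *every such pointed tree has at least $k$ nodes.*

*Then $q$ has no finite characterizing set in $\mathcal Q$.*

**Proof.** Take a finite set consistent with $q$, and let $k$ exceed the sizes of its trees. By (L1) and (L3), $p_k$ is consistent with the set. By (L2), $p_k\not\equiv q$. ◀

### 4.1 Walks that can stand still

▶ **Lemma 4.2.** *Choose $X$ and $Y$ from one row of the table below. If $A$ contains their axes, then $\mathit{XP}(A)$ is not characterizable. (The last row is used only in Section 8.)*

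| $X$ | Meaning of $v\,X\,w$ | $Y$ |
|---|---|---|
| $↓^*$ or $↑^*$ | the axis itself | $↓,\ ↑,\ →,\ ←,\ →^+$ or $←^+$ |
| $↓^+/↑$ | $v↓^*w$ and $w$ is not a leaf | $↑$ |
| $↓/↑^+$ | $v↑^*w$ and $v$ is not a leaf | $↓$ |
| $→^+/←$ | $v→^*w$ and $w$ has a next sibling | $←$ |
| $\mathsf F/←$ | $\mathit{close}(v)\le\mathit{close}(w)$ and $w$ has a next sibling | $←$ |
| $→^*$ | the axis itself | $↓,\ ↓^+,\ ↓^*$ or $←$ |

**Proof.** In every row, $X$ is transitive and antisymmetric, and $v\,X\,w$ implies $w\,X\,w$. Put

$$q=X[a\wedge Y[b]],\qquad p_k=\big(X[a]/X[Y[b]]\big)^k.$$

In a model of $q$ the walk can stay at the witness, which gives (L1).

Suppose $p_k$ holds and $q$ fails at $v$. The $2k$ endpoints of the $X$-steps are $X$-successors of $v$. Consecutive ones differ, because $q$ fails. By transitivity and antisymmetry they all differ, which gives (L3).

For (L2), take a line of nodes labeled $(c\,a\,c\,b\,d\,b)^k$ in the direction of $X$. The line is a branch if $X$ is vertical, and a list of sibling leaves otherwise. The context is the first $a$. If $Y$ does not run along the line, give each $d$-node a new $b$-leaf as a $Y$-successor. Every $d$-node now satisfies $Y[b]$, and no $a$-node does. ◀

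### 4.2 Walks that can return

In the next constructions the walk loops through several nodes. The difficulty is to choose it so that a single union-free query detects every possible loop.

▶ **Lemma 4.3.** *$\mathit{XP}(A)$ is not characterizable if $A$ contains one of:*

1. $\{\mathsf F,←^+\}$;
2. $\{\mathsf F,\mathsf P,R\}$ *with* $R\in\{↓,↓^+,↓^*\}$;
3. $\{\mathsf F,\mathsf P,↑^*\}$;
4. $\{↓,↑,\mathsf F\}$;
5. $\{↓^+,↑^+,R\}$ *with* $R\in\{→,→^+\}$.

**Proof.** For (L3) we always assume that $p_k$ holds and $q$ fails at $v$, and exhibit distinct nodes $y_1,\ldots,y_k$, one in each round of the walk.

*Case 1.* Put

$$q=\mathsf F[b]/←^+/←^+[c],\qquad p_k=\big(\mathsf F[b]/←^+[c]/\mathsf F\big)^k.$$

In a model of $q$, the walk cycles through the $b$-node, the $c$-node and a sibling between them. This gives (L1). The tree $o(\underline o,\,o(c,b),\ldots,o(c,b))$, with $k$ copies of $o(c,b)$, gives (L2).

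For (L3), let round $i$ visit $y_i,z_i,m_i$. The node $y_1$ follows $v$. If $y_i$ follows $v$, then $z_i$ is the sibling immediately before $y_i$, since $q$ fails. Hence $\mathit{open}(y_{i+1})>\mathit{open}(m_i)\ge\mathit{open}(y_i)$, and $y_{i+1}$ follows $v$ as well.

*Case 2.* Put

$$q=\mathsf F[b\wedge R[c]]/\mathsf P[a\wedge R[c]],\qquad p_k=\big(\mathsf F[b]/R[c]/\mathsf P[a]/R[c]\big)^k.$$

In a model of $q$, the whole subtree of the $a$-node precedes that of the $b$-node, so the walk can alternate between them. This gives (L1). For (L2), let $t_0=o$ and $t_{j+1}=b(a(c,t_j),c)$, and take $o(\underline o,t_k)$. Here $q$ fails because all $a$- and $b$-nodes lie on one branch.

For (L3), let $y_i$ and $x_i$ be the $b$-node and the $a$-node of round $i$. Assume that $y_i$ follows $v$, as $y_1$ does. Since $x_i$ precedes a descendant of $y_i$, it either precedes $y_i$ or is a descendant of $y_i$. The first alternative would make $q$ true, so the second holds. Likewise, $y_{i+1}$ either follows $x_i$ or is a descendant of $x_i$. In both cases it follows $v$, and the first would make $q$ true. Thus $y_{i+1}$ is a descendant of $y_i$.

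*Case 3.* Put

$$q=\mathsf F/↑^*[b]/\mathsf P[a],\qquad p_k=\big(\mathsf F/↑^*[b]/\mathsf P/↑^*[a]\big)^k.$$

For (L1), alternate between the two witnesses of $q$, with every later $↑^*$-step standing still. For (L2), take $t_k$, where $t_0=\underline o$ and $t_{j+1}=a(o,b(t_j,o))$.

For (L3), let $U$ be the set of nodes reached from $v$ by $\mathsf F/↑^*$. It is closed under $↑^+$ and under $\mathsf F$. Define $y_i,x_i$ as in Case 2, and assume $y_i\in U$, as holds for $i=1$. The node $x_i$ either precedes $y_i$ or is an ancestor of $y_i$. As $q$ fails, it is an ancestor, so $x_i\in U$. Next, $y_{i+1}$ either follows $x_i$ or is an ancestor of $x_i$. In both cases $y_{i+1}\in U$, and the first would make $q$ true. Thus $y_{i+1}$ is an ancestor of $y_i$.

*Case 4.* Let $\alpha={↓}[b]\wedge{↓}[c]\wedge{↓}[d]$, and let $\delta={↓}/{↓}$, which says that a node has a grandchild. Put

$$q=\mathsf F/↑[\alpha\wedge\delta],\qquad p_k=\big(\mathsf F/↑[\alpha]/↓/\mathsf F[↑[\delta]]\big)^k.$$

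A node satisfying $\alpha\wedge\delta$ has at least three children. The walk can go to the first, the second, the third, and back to the parent. This gives (L1). For (L2), take a root labeled $o$ whose children are $\underline o$ followed by $k$ copies of the pair $o(b,c,d),\,o$.

For (L3), let round $i$ visit $y_i$, its parent $z_i$, a child $x_i$ of $z_i$, and $m_i$. Assume that $y_i$ follows $v$, as $y_1$ does. Then $z_i$ fails $\delta$, so all its descendants are its children. The parent of $m_i$ satisfies $\delta$, so $m_i$ is not a descendant of $z_i$. As $m_i$ follows $x_i$, it follows $z_i$. Hence $y_{i+1}$ follows $y_i$.

*Case 5.* Let $C$ be the path $↓^+/↑^+$. It relates two nodes iff neither is a leaf and they lie on a common branch. Put

$$q={↑^+}/{↓^+}\big[\,b\wedge{↓^+}[\star]\wedge R[{↓^+}[\star]]\wedge{↑^+}[c]\,\big],\qquad p_k={↑^+}/\big(C[b]/R/C[c]\big)^k.$$

For (L1), go to the root and then cycle through the $b$-node, its sibling and their common ancestor labeled $c$. For (L2), take a root labeled $o$ whose children are $\underline o$ followed by $k+1$ copies of $b(c(o))$.

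For (L3), let $y_i,x_i,z_i$ be the endpoints of the three parts of round $i$. Neither $v$ nor $y_i$ is the root, and neither $y_i$ nor $x_i$ is a leaf. As $q$ fails, no $y_i$ has an ancestor labeled $c$. Hence $z_i$ is not an ancestor of $x_i$, and so it lies in the subtree of $x_i$. For the same reason, $y_{i+1}$ is not a descendant of $z_i$. Therefore $\mathit{close}(y_{i+1})\ge\mathit{close}(z_i)>\mathit{close}(y_i)$. ◀

▶ **Proposition 4.4.** *If $\mathit{XP}(A)$ is characterizable, then $A$ is contained in one of the sets (a)–(d).*

**Proof.** We use Lemmas 4.2 and 4.3 and their mirrors. Suppose $A$ contains $↓^*$ or $↑^*$. Lemma 4.2 excludes $↓$, $↑$ and all sibling axes, and Cases 2 and 3 exclude having both $\mathsf F$ and $\mathsf P$. This gives (c).

Otherwise, let $V$ and $H$ be the vertical and horizontal parts of $A$. The set $V$ contains neither $\{↓^+,↑\}$ nor $\{↓,↑^+\}$. A rightward and a leftward axis can both be in $H$ only if they are converses of each other. So $H$ is either one-sided or a pair of converse axes. There are three possibilities.

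- If $V=\{↓^+,↑^+\}$, Cases 5 and 2 give (c).
- If $V=\mathit{Loc}$, Case 4 excludes $\mathsf F$ and $\mathsf P$, which gives (b).
- Otherwise $V\subseteq\mathit{Down}$ or $V\subseteq\mathit{Up}$. A one-sided $H$ gives (a), and a pair of converse sibling axes gives (b). If $H=\{\mathsf F,\mathsf P\}$, Case 2 forces $V\subseteq\mathit{Up}$, which gives (d). ◀

## 5 Characterizable fragments

A *test* is any property of a node of a tree. The tree may additionally carry a fixed number of marked nodes. We allow tests wherever labels are allowed. The test $\mathsf E[\varphi]$ says that $\varphi$ holds somewhere in the tree.

In this section and in Section 8, a set of queries or tests is called *finite* if it is finite up to equivalence. We often use two facts. Formulas of bounded depth over finitely many labels and tests form a finite set. A query that holds somewhere in $t$ uses only labels of $t$.

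The following is a variant of the argument in [11, Proposition 4.1].

▶ **Lemma 5.1.** *Suppose $q\in\mathcal Q$ has a model $e$ that satisfies only finitely many queries of $\mathcal Q$ with labels in $\Sigma_q$. Then $q$ has a finite characterizing set.*

**Proof.** Obtain $e'$ from $e$ by replacing all labels outside $\Sigma_q$ with a new label. Both are models of $q$, and a query true in both has its labels in $\Sigma_q$. So finitely many queries are consistent with these two positive examples. For each that is not equivalent to $q$, add an example on which it differs from $q$. ◀

### 5.1 Fragments in which every model will do

Our main tool handles arbitrary conjunctive queries over a single order. Let $<$ be $↓^+$ or $→^+$, and let $\le$ be its reflexive closure. In both cases the nodes $w\le v$ form a chain. A test is *inherited* if, whenever it holds at $w$ and $w<v$, it holds at $v$.

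▶ **Lemma 5.2.** *Fix a tree $t$ and a finite set $\Gamma$ of tests. Among the unary conjunctive queries built from labels, $\Gamma$ and $<$, only finitely many hold somewhere in $t$. If all tests in $\Gamma$ are inherited, the same is true when $\le$ is also allowed.*

**Proof.** Let $\Diamond\varphi$ hold at $v$ if $\varphi$ holds at some $w<v$, and define $\Diamond^*\varphi$ likewise with $\le$. Both are inherited. We allow $\Diamond^*$ only in the second case of the lemma.

*Step 1: only finitely many formulas built from labels, $\Gamma$, $\wedge$, $\Diamond$ and $\Diamond^*$ hold at a given node $v$ of $t$.* We use induction along $<$. Let $a$ be the label of $v$. Let $I$ be the set of conjunctions, possibly empty, of tests in $\Gamma$ and of formulas $\Diamond\varphi$ and $\Diamond^*\varphi$ with $\varphi$ true at some $w<v$. By induction, $I$ is finite. Every formula true at $v$ is obtained from $a$ and members of $I$ by $\wedge$ and $\Diamond^*$. Without $\Diamond^*$, we are done.

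With $\Diamond^*$, all members of $I$ are inherited. For inherited $\theta$ we have

$$\Diamond^*\theta\equiv\theta,\qquad a\wedge\Diamond^*(a\wedge\theta)\equiv a\wedge\theta.$$

Consider the formulas $a\wedge\theta$ and $\theta\wedge\bigwedge_j\Diamond^*(a\wedge\theta_j)$, where $\theta,\theta_j\in I$. They form a finite set that contains $a$ and $I$. By the two equivalences, this set is closed under $\wedge$ and $\Diamond^*$.

*Step 2: unravelling a query.* Let $p(x_0)$ hold somewhere in $t$. A directed cycle of atoms must consist of $\le$-atoms, so we contract all such cycles. Mark the context node with a test $\bullet$ that holds only there, and add the atom $\bullet(x_0)$. For each variable $x$, let $\varphi_x$ be the conjunction of:

- the unary atoms of $x$;
- $\Diamond\varphi_y$ for each atom $y<x$;
- $\Diamond^*\varphi_y$ for each atom $y\le x$.

Every embedding of $p$ sends $x$ to a node satisfying $\varphi_x$.

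By Step 1, there are finitely many possibilities for the formulas $\varphi_x$ that do not mention $\bullet$. The same holds for $\varphi_{x_0}$, which is the conjunction of $\bullet$ with a formula not mentioning it. In every other $\varphi_x$, the mark occurs only inside $\Diamond\varphi_{x_0}$ or $\Diamond^*\varphi_{x_0}$. Add these finitely many inherited tests to $\Gamma$, and apply Step 1 again for each position of the mark in $t$. It follows that all the $\varphi_x$ come from a set of $M$ formulas, where the set does not depend on $p$.

*Step 3: normalizing an embedding.* Let $\lambda$ embed $p$ in any marked tree $s$. Let $\lambda'(x)$ be the least node $w\le\lambda(x)$ that satisfies $\varphi_x$. We claim that $\lambda'$ is an embedding. It respects the unary atoms. For an atom $y<x$, some $w<\lambda'(x)$ satisfies $\varphi_y$. The node $\lambda'(y)$ is the least node satisfying $\varphi_y$ in the entire chain ending at $\lambda(x)$. Hence $\lambda'(y)\le w<\lambda'(x)$. Atoms $y\le x$ are treated in the same way.

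A chain contains at most one least node for each formula. So the image of $\lambda'$, ordered by $<$, is a forest whose chains have at most $M$ nodes. Write the existential sentence that describes the edges of this forest by $<$-atoms and lists the labels of $t$, the tests of $\Gamma$ and the mark that hold at its nodes. This sentence is true in $s$, and it implies $p$ because $<$ is transitive. Sentences of this form have bounded depth and so form a finite set independent of $p$. The query $p$ is a disjunction of some of them. ◀

▶ **Proposition 5.3.** *If $A$ is of type (a) or (b), then only finitely many queries of $\mathit{XP}(A)$ hold somewhere in any given tree $t$. Hence $\mathit{XP}(A)$ is characterizable.*

**Proof.** For each set of type (a), all its axes strictly increase, or all strictly decrease, one of the functions $\mathit{open}$ and $\mathit{close}$. A formula true in $t$ therefore has depth less than $|t|$.

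For type (b), write $A=V\cup H$ with $H$ horizontal. For any finite $\Gamma$, only finitely many formulas over labels, $\Gamma$ and $H$ hold somewhere in $t$. For one-sided $H$ this follows from the depth bound. For $\{→^+,←^+\}$ it is Lemma 5.2. For $\{→,←\}$, each such formula is a conjunction of statements that the sibling at offset $j$ exists and passes a given test, where $|j|<|t|$.

If $V\subseteq\mathit{Down}$ or $V\subseteq\mathit{Up}$, a formula true in $t$ nests fewer than $|t|$ vertical steps. It is a formula over $H$ whose tests have the form $R[\psi]$, where $R\in V$ and $\psi$ is true somewhere in $t$ and nests fewer vertical steps. Induction on the nesting gives finiteness.

If $V=\mathit{Loc}$, use the following equivalences, where $R\in H$:

$${↑}[\varphi\wedge\psi]\equiv{↑}[\varphi]\wedge{↑}[\psi],\qquad {↓}[\varphi\wedge{↑}[\psi]]\equiv{↓}[\varphi]\wedge\psi,\qquad R[\varphi\wedge{↑}[\psi]]\equiv R[\varphi]\wedge{↑}[\psi].$$

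They turn every formula into $\bigwedge_{i=0}^m{↑}^i[\varphi_i]$ with no $↑$ in any $\varphi_i$. If the formula holds in $t$, then $m<|t|$ and each $\varphi_i$ holds somewhere in $t$. The previous case applies. ◀

### 5.2 Fragments in which the model must be chosen

The finiteness in Proposition 5.3 does not extend to all fifteen sets. For instance, $a(\underline b,b)$ satisfies every query $(\mathsf F[b]/↑^+[a]/↓^+[b])^k$. These queries are pairwise inequivalent, as the trees $o(\underline o,a(b),\ldots,a(b))$ show. We prove instead that every query has a model of a special shape to which Lemma 5.1 applies.

▶ **Proposition 5.4.** *$\mathit{XP}(↓^+,↑^+,↓^*,↑^*,\mathsf F)$ is characterizable.*

**Proof.** Delete the $\mathsf F$-edges from the pattern of $q$. In each remaining component, orient the edges from their upper to their lower ends, and list the nodes in a topological order. Read this list as a downward path. Hang all these paths under a new root, ordered so that the deleted edges point to the right. Give the root and the wildcards a label outside $\Sigma_q$. We obtain a model $(t,v)$ of $q$ in which only the root branches, and $v$ is not the root.

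Let $p$ have its labels in $\Sigma_q$, and fix an embedding of $p$ in $(t,v)$. Let $Z$ be the set of pattern nodes sent to the root of $t$. They are wildcards, and the root of $p$ is not among them. Every edge inside $Z$ is reflexive. Every other edge touching $Z$ is vertical and has its upper end in $Z$.

Consequently, any embedding of $p$ in any tree remains an embedding when all of $Z$ is moved to the root of that tree. We may therefore delete $Z$, provided we put the test $\nu$, meaning "not the root", on each node that had a non-reflexive edge to $Z$. This gives

$$p\equiv p_0\wedge\mathsf E[p_1]\wedge\cdots\wedge\mathsf E[p_r],$$

where each $p_i$ may use $\nu$ and has an embedding in $t$ that avoids the root.

Let $T_j$ be the set of formulas with such an embedding starting in the $j$-th path. In that embedding, vertical steps stay in a path and $\mathsf F$-steps lead to a later path. So a member of $T_j$ is a conjunctive query over $↓^+$ and $↓^*$ with labels, $\nu$, and tests $\mathsf F[\psi]$ where $\psi\in T_{j'}$ and $j'>j$. Both $\nu$ and $\mathsf F[\psi]$ are inherited along $↓^+$. By Lemma 5.2 and downward induction on $j$, every $T_j$ is finite. Hence there are finitely many $p$, and Lemma 5.1 applies. ◀

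▶ **Proposition 5.5.** *$\mathit{XP}(↑,↑^+,\mathsf F,\mathsf P)$ is characterizable.*

**Proof.** We first build a model of $q$ that is a *caterpillar*, that is, a tree whose non-leaf nodes lie on one branch. Delete the horizontal edges from the pattern. Each component is a satisfiable formula over $\mathit{Up}$, so it holds at the leaf of some path with at least two nodes.

Start with the path of the root component, and add the other components, each after the one from which it is entered. To add a path with leaf $y$, make the root of the current tree a sibling of $y$. Put it on the left of $y$ if the component is entered by $\mathsf F$, and on the right otherwise. Then $y$ follows, or precedes, all earlier nodes, and the earlier embeddings remain valid. The result is a caterpillar $t$ in which $q$ holds.

Next, call a formula *turn-free* if no $\mathsf F$-edge is directly followed by a $\mathsf P$-edge or vice versa. We have

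$$\mathsf F\Big[\chi\wedge\bigwedge_j\mathsf P[\psi_j]\Big]\equiv\mathsf F[\chi]\wedge\bigwedge_j\mathsf E\big[\chi\wedge\mathsf P[\psi_j]\big].$$

Indeed, if the right side holds, then the node satisfying $\chi$ with the last opening tag is a witness for all the conjuncts at once. The mirror identity also holds, and conjuncts $\mathsf E[\theta]$ can be moved out of any step. By structural induction, every formula is equivalent to some $\theta_0\wedge\mathsf E[\theta_1]\wedge\cdots\wedge\mathsf E[\theta_r]$ with all $\theta_i$ turn-free. It remains to bound the depth of a turn-free formula that holds somewhere in $t$.

A branch of its pattern traces a walk in $t$. Call a position of the walk a *reversal* if the next step is horizontal and opposite to the most recent horizontal step. A reversal is entered by an upward step, so it is at a non-leaf.

The reversals cut the walk into segments. A segment uses only $\{↑,↑^+,\mathsf F\}$ and increases $\mathit{close}$, or it uses only $\{↑,↑^+,\mathsf P\}$ and decreases $\mathit{open}$. So it has fewer than $|t|$ steps. Two consecutive reversals lie on one branch of the caterpillar, and the later one has a larger $\mathit{close}$ or a smaller $\mathit{open}$. It is therefore an ancestor of the earlier one. Thus there are fewer than $|t|$ reversals, and the depth is less than $|t|^2$. Lemma 5.1 applies. ◀

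Propositions 4.4 and 5.3–5.5, with their mirrors, prove part 1 of Theorem 3.2.

## 6 Fragments that need exponentially many examples

In both proofs we construct a query $q$ and many satisfiable queries properly contained in $q$, such that each model of $q$ fails at most one of them. Each of these queries must then be excluded by a positive example of its own.

▶ **Proposition 6.1.** *For $R\in\{↑^+,↑^*,→^+,→^*,\mathsf F\}$ and $n\ge4$, some query of $\mathit{XP}(R)$ of size $O(n^3)$ needs at least $n!$ examples.*

**Proof.** For a word $w=c_1\cdots c_m$, write $\langle w\rangle=R[c_1]/\cdots/R[c_m]$. Take labels $a_1,\ldots,a_n$. Let $U_i$ be the word that lists all of them except $a_i$, and let $W_i=U_i^{2n}$. For each word $\pi$ that lists every $a_i$ once, put

$$q=o\wedge\bigwedge_{i=1}^n\langle W_i\rangle,\qquad p_\pi=q\wedge\langle\pi\rangle.$$

Adjacent pattern nodes have different labels, so a reflexive axis acts here as its strict version. We may thus assume that $R$ is strict.

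If $\pi=a_{i_1}\cdots a_{i_n}$, then the word $W_{i_1}a_{i_1}W_{i_2}a_{i_2}\cdots a_{i_{n-1}}W_{i_n}$ contains every $W_i$, but does not contain $\pi$ as a subsequence. Write it along the ancestors, or the following siblings, of a context node labeled $o$. This shows that $p_\pi\subsetneq q$.

Now suppose a model of $q$ fails both $\langle\pi\rangle$ and $\langle\rho\rangle$. We assign time intervals to the context node and its $R$-successors. For $R=\mathsf F$, the interval of $w$ is $[\mathit{open}(w),\mathit{close}(w)]$. Otherwise these nodes form a line, and the $j$-th one gets $[j,j]$. In both cases, $w\,R\,w'$ iff $w$ ends before $w'$ begins.

Match $\pi$ greedily. Let $\tau_0$ be the end of the context node. Let $\tau_j$ be the earliest end of a node that carries the $j$-th letter of $\pi$ and begins after $\tau_{j-1}$, or $\infty$ if there is none. Since $\langle\pi\rangle$ fails, $\tau_n=\infty$. We say that $\pi$ *waits for* its $j$-th letter during $(\tau_{j-1},\tau_j)$. No node with that letter has its interval inside this period. Define the same notions for $\rho$.

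In an embedding of $\langle W_i\rangle$, the $2n$ copies of $U_i$ span disjoint time intervals after $\tau_0$. The two greedy matchings have at most $2(n-1)$ finite times $\tau_j$ with $j\ge1$, so the span of some copy contains none of them. During this span each of $\pi$ and $\rho$ waits for a single letter. That letter does not occur in $U_i$, so it is $a_i$.

Thus for every $i$ there is a moment at which both $\pi$ and $\rho$ wait for $a_i$. The order of these $n$ moments determines both words, so $\pi=\rho$. ◀

This construction uses no wildcard. Restricting wildcards, as anchoring does in [11], therefore cannot remove the lower bound.

▶ **Proposition 6.2.** *For each $A$ in the table below, some query of $\mathit{XP}(A)$ of size $O(n^2)$ needs at least $2^n$ examples.*

| $A$ | $G$ | $B_0$ | $B_1$ | $f_0$ | $f_1$ |
|---|---|---|---|---|---|
| $\{↓,↓^+\}$ | $↓^+[b]$ | $↓[b]$ | $↓/↓^+[b]$ | $o(b)$ | $b$ |
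| $\{↓,→\}$ | ${↓}[b]\wedge{↓}[c]$ | $↓[b]/→$ | $↓[c]/→$ | $c,b$ | $b,c$ |
| $\{↓^+,→\}$ | ${↓^+}[b]\wedge{↓^+}[c]$ | $↓^+/↓^+$ | $↓^+/→$ | $b,c$ | $b(c)$ |
| $\{↓^+,↓^*\}$ | $↓^+[{↓^*}[b]\wedge{↓^*}[c]]$ | $↓^+/↓^+[b]$ | $↓^+/↓^+[c]$ | $b(c)$ | $c(b)$ |

**Proof.** The first row is due to [11]. In each row, the three queries depend only on the forest below the context node. Every model of $G$ satisfies $B_0$ or $B_1$, while the forest $f_j$ makes $G$ true and $B_j$ false. The query $B=B_0\wedge B_1$ is satisfiable.

Let $R$ be the first axis listed in $A$. With new labels $a,g_1,\ldots,g_n$, put

$$\beta(\varphi_1,\ldots,\varphi_n)=R\Big[a\wedge\bigwedge_{j}R[g_j\wedge\varphi_j]\Big].$$

Let $q$ be the conjunction, over $i\le n$, of $\beta(B,\ldots,B,G,B,\ldots,B)$ with $G$ in position $i$. For $w\in\{0,1\}^n$, let $p_w=q\wedge\beta(B_{w_1},\ldots,B_{w_n})$. If $w$ and $w'$ differ in position $i$, then the $i$-th conjunct of $q$ forces every model of $q$ to satisfy $p_w$ or $p_{w'}$.

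To see that $p_w\not\equiv q$, take a root with $n$ children labeled $a$, each with children labeled $g_1,\ldots,g_n$. Under the $i$-th $a$-node, put $f_{w_i}$ below $g_i$, and a forest satisfying $B$ below every other $g_j$. Use the labels $a$ and $g_j$ nowhere else. The root satisfies $q$ and fails $p_w$. ◀

▶ **Corollary 6.3.** *If $\mathit{XP}(A)$ is characterizable and $A$ is contained in none of $\{↓,↑\}$, $\{↓^+\}$, $\{↓^*\}$ and $\{↑,→,←\}$, then $\mathit{XP}(A)$ needs exponentially many examples.*

**Proof.** By Proposition 6.1 and its mirror, we may assume that $A\subseteq\{↓,↑,↓^+,↓^*,→,←\}$. By Proposition 4.4, $A$ is then contained in $\{↓,↓^+,→,←\}$, in $\{↓,↑,→,←\}$ or in $\{↓^+,↓^*\}$. Any such set that lies in none of the four listed sets contains a pair from Proposition 6.2 or its mirror. ◀

## 7 Succinctly characterizable fragments

In this section trees may carry the label $\star$. When such a tree is used as an example for $q$, we replace $\star$ with a label $\#\notin\Sigma_q$. The positive example is always included a second time, with another label $\#'\notin\Sigma_q$ in place of $\#$. As in Lemma 5.1, every consistent query then has its labels in $\Sigma_q$.

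Fix $R\in\{↓,↓^+\}$, and identify a query of $\mathit{XP}(R)$ with its pattern, viewed as a tree. Write $P\sqsubseteq T$ if the query $P$ holds at the root of $T$. Embeddings compose, so $\sqsubseteq$ is transitive, and $P\sqsubseteq T$ implies that the query $T$ is contained in the query $P$. The next lemma is a version of the constructions in [11, Section 7.2] and [3]. We include a proof because we need it for both axes, with unrestricted wildcards.

▶ **Lemma 7.1.** *For every $T$ there is a set $\mathit{Fr}(T)$ of trees, of total size at most $2|T|^2$, such that:*

1. *$T\not\sqsubseteq G$ for all $G\in\mathit{Fr}(T)$;*
2. *if $P\sqsubseteq T$ and $T\not\sqsubseteq P$, then $P\sqsubseteq G$ for some $G\in\mathit{Fr}(T)$.*

**Proof.** First reduce $T$. Repeatedly delete a subtree that embeds at the root of a sibling subtree or, if $R={↓^+}$, at any node of a sibling subtree. The result is related to $T$ by $\sqsubseteq$ in both directions.

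Let $T_1,\ldots,T_m$ be the child subtrees of the reduced tree. The set $\mathit{Fr}(T)$ consists of:

- the tree $G_0$, obtained by changing the root label to $\star$, if that label is not already $\star$;
- for each $j$, the tree $G_j$, obtained by replacing $T_j$ with all members of $\mathit{Fr}(T_j)$ and, if $R={↓^+}$, with the child subtrees of $T_j$ as well.

No member is higher than $T$. The total size satisfies $s(T)\le(m+1)|T|+\sum_j s(T_j)$, so $s(T)\le2|T|^2$. We prove the two properties by induction.

Property 1 is clear for $G_0$. An embedding of $T$ in $G_j$ would have to place $T_j$ somewhere. It cannot use another $T_l$, because $T$ is reduced. It cannot use the root of a member of $\mathit{Fr}(T_j)$, by induction. All remaining candidate subtrees are lower than $T_j$.

For property 2, if the root labels of $P$ and $T$ differ, then $P\sqsubseteq G_0$. Otherwise some $T_j$ embeds at no $R$-successor of the root of $P$. Take an embedding of $P$ in $T$. A child subtree of $P$ that is sent to the root of $T_j$ embeds in a member of $\mathit{Fr}(T_j)$, by induction. The images of all other child subtrees are still present in $G_j$. Hence $P\sqsubseteq G_j$. ◀

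▶ **Proposition 7.2.** *The classes $\mathit{XP}(↓^+)$, $\mathit{XP}(↓^*)$, $\mathit{XP}(↓,↑)$ and $\mathit{XP}(↑,→,←)$ are succinctly characterizable.*

**Proof.** *The class $\mathit{XP}(↓^+)$.* Take the pattern $T$ of $q$ as a positive example and the members of $\mathit{Fr}(T)$ as negative examples, all pointed at the root. By Lemma 7.1, a consistent $P$ satisfies $P\sqsubseteq T\sqsubseteq P$.

*The class $\mathit{XP}(↓^*)$.* If $\theta$ is a conjunction of formulas ${↓^*}[\psi]$, then ${↓^*}[\theta]\equiv\theta$ and $a\wedge{↓^*}[a\wedge\theta]\equiv a\wedge\theta$. So, without increasing size, we may assume that every non-root pattern node has a label, different from that of its parent.

Let $p^+$ be $p$ with $↓^*$ replaced by $↓^+$. If the root of $p$ is labeled, then $p\equiv p^+$. If it is a wildcard, then $p$ and $p^+$ agree at nodes whose label is not in $\Sigma_p$. In that case $p$ also holds at the root of $t$ iff $p^+$ holds at the root of $\#(t)$, so $p^+$ determines $p$.

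Let $S$ be the set constructed above for $q^+$, with positive example $T$. If the root of $q$ is a wildcard, then all roots in $S$ have labels outside $\Sigma_q$. A consistent $p$ then has a wildcard root, and $p^+$ is consistent with $S$. Hence $p^+\equiv q^+$ and $p\equiv q$. If the root of $q$ is labeled, add the negative example $\#(T)$. Together with $T$, it excludes every $p$ with a wildcard root. For any other consistent $p$ we get $p\equiv p^+\equiv q^+\equiv q$.

*The class $\mathit{XP}(↓,↑)$.* Repeatedly identify two pattern nodes that must be the parent of the same node. This turns $q$ into an equivalent tree $K$ of child edges, with a context node $v_0$ and its ancestors $v_1,\ldots,v_m$. If $T_i$ is the subtree at $v_i$, then $q\equiv\bigwedge_{i=0}^m{↑}^i[T_i]$.

For $i\le m$ and $G\in\mathit{Fr}(T_i)$, build a pointed tree $K_{i,G}$ as follows. Start with $G$. If $i=0$, its root is the context. Otherwise attach a copy of $T_{i-1}$ as an extra child subtree of the root, and take the copy of $v_0$ as the context. Then, for $j=i+1,\ldots,m$, attach the current tree as an extra child subtree of the root of a new copy of $T_j$.

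The positive example is $(K,v_0)$. The negative examples are those $K_{i,G}$ that fail $q$, together with $(T_{m-1},v_0)$ if $m>0$. Their total size is polynomial.

Let $p$ be consistent, with corresponding subtrees $P_0,\ldots,P_l$. The positive example gives $l\le m$ and $P_j\sqsubseteq T_j$ for all $j\le l$. If $l<m$, then $p$ would hold in $(T_{m-1},v_0)$, so $l=m$.

Suppose $p\not\equiv q$. Take the least $i$ with $T_i\not\sqsubseteq P_i$, and $G\in\mathit{Fr}(T_i)$ with $P_i\sqsubseteq G$. Then $K_{i,G}$ satisfies $p$. If $i>0$, we have $T_{i-1}\sqsubseteq P_{i-1}$, and $P_{i-1}$ embeds at a child of the root of $G$. So, for every $i$, the subtree of $K_{i,G}$ at the $i$-th ancestor of the context embeds in $G$. Hence $T_i$ does not embed in that subtree, and $K_{i,G}$ fails $q$. It is therefore one of the negative examples, a contradiction.

*The class $\mathit{XP}(↑,→,←)$.* Let the *address* $(i,j)$ denote the sibling at offset $j$ from the $i$-th ancestor of the context, so that $(0,0)$ is the context itself. All three axes are partial functions. A query therefore says that certain addresses exist and that some of them carry given labels. Whenever it requires $(i,j)$ with $j\ne0$, add the implied address $(i+1,0)$. The addresses now form a pointed tree $K_q$, in which the offsets of each level form an interval containing $0$.

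Take $K_q$ as the positive example. The negative examples are obtained by one of three changes:

- replacing one label with $\star$;
- deleting an end node of a level, if its offset is not $0$;
- deleting the root, if it has exactly one child.

For a consistent $p$, all requirements of $K_p$ are among those of $K_q$. If a label of $K_q$ is missing from $K_p$, then $p$ holds in an example of the first kind. If an address with nonzero offset is missing, it holds in one of the second kind. If only addresses with offset $0$ are missing, then the root is missing. In that case the root has no child with nonzero offset, so $p$ holds in the example of the third kind. Hence $K_p=K_q$. ◀

Corollary 6.3 and Proposition 7.2 complete the proof of Theorem 3.2. They also give a semantic description of succinctness.

▶ **Corollary 7.3.** *A characterizable fragment $\mathit{XP}(A)$ is succinctly characterizable iff, for all its queries, $q\subseteq p\cup p'$ implies $q\subseteq p$ or $q\subseteq p'$.*

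**Proof.** The families in Section 6 violate this property. In the four succinct classes, build the positive example of $q$ with $\#$ outside $\Sigma_q\cup\Sigma_p\cup\Sigma_{p'}$. It satisfies $p$ or $p'$. Composing embeddings shows that the satisfied query contains $q$. ◀

## 8 Characterizability of conjunctive queries

**Proof of Theorem 3.3.** *Non-characterizability.* Converse axes are available in conjunctive queries. Lemmas 4.2 and 4.3 therefore rule out the following pairs of relations.

| Pairs | Reason |
|---|---|
| $↓^*$ with $↓$, $→$ or $→^+$ | Lemma 4.2, first row |
| $→^*$ with $↓$, $↓^+$, $↓^*$ or $→$ | Lemma 4.2, last row |
| $\{↓,↓^+\}$, $\{→,→^+\}$, $\{→,\mathsf F\}$ | Lemma 4.2, other rows |
| $\mathsf F$ with $→^+$ or $→^*$ | Lemma 4.3, Case 1 |
| $\mathsf F$ with $↓$, $↓^+$ or $↓^*$ | Lemma 4.3, Case 2 |
| $↓^+$ with $→$ or $→^+$ | Lemma 4.3, Case 5 |

For $\{→^*,\mathsf F\}$ we use that $→^+$ is the intersection of these two relations. Of the 21 pairs, only the four in the theorem remain. No three relations are pairwise allowed, so the stated condition is necessary.

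*Characterizability.* We show that, for each of the five signatures, finitely many queries hold somewhere in a given tree $t$. Lemma 5.1 then applies. For $\{↓^+,↓^*\}$ and $\{→^+,→^*\}$ this is Lemma 5.2. In the other cases, mark the context with $\bullet$ and view the query as a sentence about marked trees.

Let $\sigma=\{\mathsf F\}$, and let $p$ hold in $t$. Its atom graph has no directed cycle, and its directed paths have fewer than $|t|$ edges. Let $\varphi_x$ be the conjunction of the unary atoms of $x$ and of $\mathsf P[\varphi_y]$ for all atoms $y\,\mathsf F\,x$. Then $p\equiv\bigwedge_x\mathsf E[\varphi_x]$. Indeed, if the right side holds, we obtain an embedding by sending each $x$ to the node satisfying $\varphi_x$ with the earliest closing tag. The formulas $\varphi_x$ have bounded depth, so there are finitely many $p$.

Let $\sigma=\{↓,R\}$ with $R\in\{→,→^+\}$, and let $p$ hold in $t$. Call a connected component of the graph of $R$-atoms a *group*. As long as two different variables have child atoms into the same group, identify them. This preserves equivalence, and in the end each group has at most one parent variable. In an embedding, depth is constant on a group and increases along child atoms. As $p$ is connected, the groups form a tree of height less than $|t|$.

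Process this tree from the bottom. Replace each non-top group with a test ${↓}[\psi]$ on its parent variable, where $\psi$ is the group with one of its variables left free. The top group becomes $\mathsf E[\psi]$. Each $\psi$ is a connected query over $R$ that holds somewhere in $t$. Its tests are labels, $\bullet$, and the tests created at the previous level. By induction there are finitely many choices at each level. For $R={→^+}$ this uses Lemma 5.2, and for $R={→}$ it uses the description by offsets from Proposition 5.3.

*Succinctness.* Identifying parents turns a query of $\mathit{CQ}(↓)$ into an equivalent query of $\mathit{XP}(↓,↑)$ that is no larger. Identifying variables with equal offsets does the same for $\mathit{CQ}(→)$ and $\mathit{XP}(→,←)$. Proposition 7.2 applies to both. Every other characterizable signature contains $\{↓,→\}$, or contains a relation that occurs in Proposition 6.1 up to converse. Section 6 then gives the lower bound. ◀

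When $→^*\notin\sigma$, all the lower bounds above use tree-shaped queries. For these signatures, allowing cycles never changes the class in the trichotomy. Moreover, each of the five signatures lies inside one of the three for which [8] gives polynomial-time evaluation: $\{↓,→,→^+,→^*\}$, $\{↓^+,↓^*\}$ and $\{\mathsf F\}$. So, for these seven relations, characterizability implies tractable evaluation. The signature $\{→,→^+\}$ shows that the converse fails.

## 9 Conclusions and future work

We have determined, for every set of axes, whether union-free positive XPath filters and connected unary conjunctive queries over trees can be characterized by examples, and whether this can be done succinctly. For the XPath fragments of types (a) and (b), and for all five conjunctive signatures, the proof can start from any model of the query. Those classes therefore remain characterizable when satisfiability, equivalence and examples are all restricted to the documents valid under an arbitrary schema.

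**Future work.** In the middle class of the trichotomy we prove finiteness and an exponential lower bound, but no matching upper bound. It is open whether some of these fragments need doubly exponential examples. We also do not classify fixed finite alphabets, or the variant in which the context must be the root while upward axes are present. Finally, a non-characterizable fragment may still contain characterizable queries, and it would be useful to decide this property for a given XPath query.
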